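\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cv}[1]{\lVert #1 \rVert_{\mathrm{CV}}}
\newcommand{\fro}[1]{\lVert #1 \rVert_{F}}
\newcommand{\Mbar}{\overline{M}(J)}
\newcommand{\toP}{\overset{P}{\rightarrow}}

\title{\bf An Elementary Proof of the Oracle Inequality for Cross-Validated
Covariance Matrix Estimator Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

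\begin{abstract}
  Many estimators of a large covariance matrix are available, and
  cross-validation is a natural way to choose among them. Boileau, Hejazi,
  van der Laan, and Dudoit supported this practice with a finite-sample oracle
  inequality under the Frobenius loss, and with conditions under which the
  selector is asymptotically equivalent to an oracle. Their proof controls the
  tail of each candidate's validation loss through Bernstein's inequality. We
  show that the entire theorem, with its stated constants, follows from the
  triangle inequality and the formula for the variance of a sample mean. No
  exponential inequality, union bound, or conditioning on the training set is
  needed. The same argument requires only finite fourth moments, and it yields
  a smaller remainder that does not depend on the number of candidates.
\end{abstract}

\noindent{\it Keywords:} covariance matrix estimation; cross-validation;
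minimum distance estimation; oracle inequality

\section{Introduction}
\label{intro}

Principal component analysis, discriminant analysis, and many other multivariate
methods begin with an estimate of a covariance matrix. When the number of
variables is comparable to the number of observations, the sample covariance
matrix is usually replaced by a thresholding, banding, shrinkage, or factor-based
estimator. Which of these works best depends on structure that the analyst does
not know.

\citet{boileau2023} proposed making the choice by cross-validation (CV) under a
Frobenius loss. Their Theorem~1 bounds the risk of the selected estimator in
terms of the risk of an oracle's choice, and gives conditions under which the two
are asymptotically equivalent. Its proof follows \citet{dudoit2005}. One
conditions on the training set, bounds the variance of each candidate's excess
loss by a multiple of its mean, applies Bernstein's inequality, sums the tail
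bounds over the candidates, and integrates the result.

Other proofs of oracle inequalities for CV and sample splitting also control a
maximum over the candidates. \citet{vaart2006} and \citet{mitchell2008} use
maximal inequalities, and the short proof of \citet[Theorem~1]{blanchard2006}
combines Bernstein's inequality with a union bound. The argument closest to ours
is that of \citet[Theorem~3]{bickel2008}. For a single split, they view the
selected estimator as the candidate nearest to the validation mean. They project
the error of that mean onto one direction per candidate, and bound the largest
projection using symmetrization and an inequality of Pinelis.

We show that no such maximum is needed for the theorem of \citet{boileau2023}.
Its remainder already exceeds the mean squared error of the \emph{whole}
validation covariance matrix, so a single random variable controls all candidates
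at once. Moreover, once the average over splits is built into the norm, every CV
scheme is a minimum distance rule, and the triangle inequality completes the
proof. That last step is the classical one of minimum distance estimation
\citep{wolfowitz1957,yatracos1985,devroye2001}, and the comparison of square
roots of excess risks also appears in \citet{bickel2008} and
\citet{mitchell2008}. Our contribution is the observation that these elementary
steps suffice for the full theorem and, in fact, strengthen it.

\section{Problem Formulation and Background}
\label{backg}

We keep the notation of \citet{boileau2023}. Let $X_1,\ldots,X_n$ be independent
copies of a column vector $X\in\mathbb{R}^J$ with distribution $P_0$, mean zero,
and covariance matrix $\bpsi_0=\E[XX^\top]$. The case of an unknown mean is
treated in Remark~\ref{rem:mean}. The loss of a $J\times J$ matrix $\bpsi$, and
its risk under a distribution $P$, are
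\begin{equation*}
  L(X;\bpsi)\coloneqq\fro{XX^\top-\bpsi}^2,
  \qquad
  \Theta(\bpsi,P)\coloneqq\int L(x;\bpsi)\,dP(x),
\end{equation*}
where $\fro{\cdot}$ is the Frobenius norm. We write
$\theta_0\coloneqq\Theta(\bpsi_0,P_0)$. By Equation~\eqref{bias-variance} below,
this is the minimal risk under $P_0$.

A CV scheme is a random vector $B_n\in\{0,1\}^n$, independent of the data, with
exactly $np_n$ entries equal to one, where $0<p_n<1$. The observations with
$B_n(i)=0$ form the training set, with empirical distribution $P^0_{n,B_n}$. The
others form the validation set, with empirical distribution $P^1_{n,B_n}$. The
symbol $\E_{B_n}$ denotes the average over splits with the data held fixed, which
is a finite weighted sum, and $\E$ denotes expectation over the data.

Given candidate estimators $\hat\Psi_1,\ldots,\hat\Psi_K$, the cross-validated
risk and the cross-validated conditional risk of the $k$th candidate are
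\begin{align*}
  \hat\theta_{p_n,n}(k)
    &\coloneqq\E_{B_n}\bigl[\Theta(\hat\Psi_k(P^0_{n,B_n}),P^1_{n,B_n})\bigr],\\
  \tilde\theta_{p_n,n}(k)
    &\coloneqq\E_{B_n}\bigl[\Theta(\hat\Psi_k(P^0_{n,B_n}),P_0)\bigr].
\end{align*}
The cross-validated selector and the oracle selector are, respectively,
\begin{equation*}
  \hat k\coloneqq\argmin_{1\le k\le K}\hat\theta_{p_n,n}(k),
  \qquad
  \tilde k\coloneqq\argmin_{1\le k\le K}\tilde\theta_{p_n,n}(k),
\end{equation*}
with ties broken by any measurable rule. The goal is to compare their risk
differences,
\begin{equation*}
  \hat r_n\coloneqq\tilde\theta_{p_n,n}(\hat k)-\theta_0,
  \qquad
  \tilde r_n\coloneqq\tilde\theta_{p_n,n}(\tilde k)-\theta_0 .
\end{equation*}
In asymptotic statements, $J$, $P_0$, the CV scheme, and the library of
candidates may all vary with $n$. A ratio with denominator zero is read as
$+\infty$.

\section{The Frobenius Loss and Estimator Selection}
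\label{losses}

\subsection{Cross-validated Risks as Distances}

For a matrix $\bA=\bA(B_n)$ that depends on the split, define
\begin{equation*}
  \cv{\bA}\coloneqq\bigl(\E_{B_n}\fro{\bA(B_n)}^2\bigr)^{1/2}.
\end{equation*}
This is the Euclidean length of the vector with coordinates
$\Prob(B_n=b)^{1/2}A^{(jl)}(b)$, so it obeys the triangle inequality. We apply it
to differences among the constant matrix $\bpsi_0$, the training set estimates,
and the validation covariance matrix. The last two are
\begin{equation*}
  \bA_k\coloneqq\hat\Psi_k(P^0_{n,B_n}),
  \qquad
  \bS\coloneqq\frac{1}{np_n}\sum_{i:\,B_n(i)=1}X_iX_i^\top .
\end{equation*}

\begin{proposition}\label{prop:distance}
  If $\E\lVert X\rVert_2^4<\infty$, then
  \begin{align}
    \tilde\theta_{p_n,n}(k)&=\cv{\bA_k-\bpsi_0}^2+\theta_0,\label{oracle-dist}\\
    \hat\theta_{p_n,n}(k)&=\cv{\bA_k-\bS}^2+C,\label{cv-dist}\\
    \E\cv{\bS-\bpsi_0}^2&=\frac{\theta_0}{np_n},\label{variance}
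  \end{align}
  where the random variable $C$ does not depend on $k$.
\end{proposition}

Thus the oracle picks the candidate nearest to $\bpsi_0$, CV picks the candidate
nearest to $\bS$, and the mean squared distance between these two targets is
known exactly. All three identities are standard, and
Equation~\eqref{cv-dist} is Proposition~1 of \citet{boileau2023}. We reprove them
so that the argument is self-contained.

\subsection{Optimality of the Cross-validated Selector}

The following is Theorem~1 of \citet{boileau2023}, with the original constants.
We omit their condition that $J/n$ have a finite limit, since it plays no role.
Proofs are collected in the Supplementary Material below.

\begin{theorem}\label{thm}
  In the setting of Section~\ref{backg}, suppose that the following hold for
  finite $M_1$ and $M_2$.

  \begin{assumption}\label{ass1}
    Almost surely, $\max_{j}\lvert X^{(j)}\rvert<\sqrt{M_1}$.
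  \end{assumption}
  \begin{assumption}\label{ass2}
    The matrix $\bpsi_0$ and all values of the candidate estimators are
    symmetric, with entries smaller than $M_2$ in absolute value.
  \end{assumption}

  \noindent\textbf{Finite-Sample Result.}
  Put $\Mbar\coloneqq4(M_1+M_2)^2J^2$ and
  $c(\delta,\Mbar)\coloneqq2(1+\delta)^2\Mbar(1/3+1/\delta)$. For every
  $\delta>0$,
  \begin{equation}\label{finite}
    0\le\E[\hat r_n]\le(1+2\delta)\,\E[\tilde r_n]
      +2c(\delta,\Mbar)\frac{1+\log K}{np_n}.
  \end{equation}

  \noindent\textbf{High-Dimensional Asymptotic Result.}
  For any $\delta>0$, as $n,J\to\infty$,
  \begin{align}
    \frac{c(\delta,\Mbar)(1+\log K)}{np_n\,\E[\tilde r_n]}\to0
      \quad&\text{implies}\quad
      \frac{\E[\hat r_n]}{\E[\tilde r_n]}\to1,\label{conv-mean}\\
    \frac{c(\delta,\Mbar)(1+\log K)}{np_n\,\tilde r_n}\toP0
      \quad&\text{implies}\quad
      \frac{\hat r_n}{\tilde r_n}\toP1.\label{conv-prob}
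  \end{align}
\end{theorem}

The idea of the proof is that moving the target from $\bpsi_0$ to $\bS$ changes
the distance to every candidate by at most $\cv{\bS-\bpsi_0}$. Hence
$\sqrt{\hat r_n}$ exceeds $\sqrt{\tilde r_n}$ by at most twice this amount, for
every data set. The two assumptions are used only to ensure integrability and to
compare $\theta_0$ with $\Mbar$. Leaving out that comparison gives a stronger
statement.

\begin{corollary}\label{cor}
  In place of Assumptions~\ref{ass1} and~\ref{ass2}, suppose only that
  $\E\lVert X\rVert_2^4<\infty$. For every $\delta>0$,
  \begin{equation}\label{sharper}
    0\le\E[\hat r_n]\le(1+2\delta)\,\E[\tilde r_n]
      +\Bigl(4+\frac{2}{\delta}\Bigr)\frac{\theta_0}{np_n}.
  \end{equation}
  If $\E[\tilde r_n]<\infty$ and $\theta_0/(np_n\E[\tilde r_n])\to0$, then
  $\E[\hat r_n]/\E[\tilde r_n]\to1$. If $\theta_0/(np_n\tilde r_n)\toP0$, then
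  $\hat r_n/\tilde r_n\toP1$.
\end{corollary}

When both results apply, Equation~\eqref{constants} below shows that the
remainder in Equation~\eqref{sharper} is smaller than that in
Equation~\eqref{finite} by a factor of at least $8(1+\log K)$. The corollary also
admits Gaussian data, which \citet{boileau2023} use in their simulations but
which Assumption~\ref{ass1} excludes. In that case
$\theta_0=(\operatorname{tr}\bpsi_0)^2+\fro{\bpsi_0}^2$.

\section{Discussion}

The proof rests on two features of the problem: the loss is a squared Euclidean
distance, and the remainder in Theorem~\ref{thm} is large enough to absorb the
total variance of $\bS$. It does not recover the results of \citet{dudoit2005}
and \citet{vaart2006} for general losses. Nor does it replace the directional
bound of \citet{bickel2008}, which can be informative when the oracle's risk
difference is far below $\theta_0/(np_n)$.

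The proof also clarifies what the asymptotic conditions ask. Suppose that
$\theta_0>0$ and that the library contains the sample covariance matrix, computed
with the known mean. The calculation behind Equation~\eqref{variance} then gives
$\E[\tilde r_n]\le\theta_0/(n(1-p_n))$, so that
$\theta_0/(np_n\E[\tilde r_n])\ge(1-p_n)/p_n$. For such a library, the hypothesis
of Equation~\eqref{conv-mean} and its counterpart in Corollary~\ref{cor} both
fail unless $p_n\to1$. The finite-sample bounds remain valid, but establishing
asymptotic equivalence in that situation calls for a finer analysis.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:distance}]
  Let $P$ have finite fourth moments, and put $\bpsi_P\coloneqq\int
  xx^\top dP(x)$. Since $xx^\top-\bpsi_P$ has mean zero under $P$, expanding the
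  square gives, for every matrix $\bpsi$,
  \begin{equation}\label{bias-variance}
    \Theta(\bpsi,P)=\fro{\bpsi-\bpsi_P}^2+\Theta(\bpsi_P,P).
  \end{equation}
  Set $\bpsi=\bA_k$ and average over $B_n$. The choice $P=P_0$ gives
  Equation~\eqref{oracle-dist}. The choice $P=P^1_{n,B_n}$ gives
  Equation~\eqref{cv-dist}, with $C=\E_{B_n}[\Theta(\bS,P^1_{n,B_n})]$.

  For each fixed split, $\bS-\bpsi_0$ is the average of $np_n$ independent,
  mean-zero matrices $X_iX_i^\top-\bpsi_0$, each with expected squared Frobenius
  norm $\theta_0$. The cross terms have mean zero, so
  $\E\fro{\bS-\bpsi_0}^2=\theta_0/(np_n)$. Averaging over $B_n$, which is
  independent of the data, gives Equation~\eqref{variance}.
\end{proof}

From here on, write $\varepsilon_n\coloneqq\cv{\bS-\bpsi_0}$ and
$\rho_n\coloneqq\theta_0/(np_n)$, so that $\E[\varepsilon_n^2]=\rho_n$.

\begin{proof}[Proof of Theorem~\ref{thm}, Finite-Sample Result]
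  Equation~\eqref{oracle-dist} and the definition of $\tilde k$ give
  $0\le\tilde r_n\le\hat r_n$. By Equation~\eqref{cv-dist}, $\hat k$ minimizes
  $\cv{\bA_k-\bS}$. Using this between two applications of the triangle
  inequality,
  \begin{equation}\label{key}
    \begin{split}
      \sqrt{\hat r_n}=\cv{\bA_{\hat k}-\bpsi_0}
        &\le\cv{\bA_{\hat k}-\bS}+\varepsilon_n\\
        &\le\cv{\bA_{\tilde k}-\bS}+\varepsilon_n
         \le\sqrt{\tilde r_n}+2\varepsilon_n .
    \end{split}
  \end{equation}
  Squaring, and using $4\varepsilon_n\sqrt{\tilde r_n}\le2\delta\tilde r_n
  +2\varepsilon_n^2/\delta$, we obtain
  \begin{equation*}
    \hat r_n\le(1+2\delta)\,\tilde r_n+(4+2/\delta)\,\varepsilon_n^2 .
  \end{equation*}
  Taking expectations proves Equation~\eqref{sharper}.

  It remains to compare constants. By Assumption~\ref{ass1},
  $\theta_0=\sum_{j,l}\operatorname{Var}[X^{(j)}X^{(l)}]\le M_1^2J^2\le\Mbar/4$.
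  Therefore
  \begin{equation}\label{constants}
    \Bigl(4+\frac2\delta\Bigr)\theta_0
      \le\frac{2(1+\delta)^2}{\delta}\cdot\frac{\Mbar}{4}
      \le\frac{c(\delta,\Mbar)}{4},
  \end{equation}
  and Equation~\eqref{finite} follows because $\log K\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}, High-Dimensional Asymptotic Result]
  Assumption~\ref{ass2} makes $\E[\tilde r_n]$ finite. By
  Equation~\eqref{constants}, $\theta_0\le c(\delta,\Mbar)$, so the two
  hypotheses imply $\rho_n/\E[\tilde r_n]\to0$ and $\rho_n/\tilde r_n\toP0$,
  respectively.

  Suppose that $\rho_n/\E[\tilde r_n]\to0$. Equation~\eqref{sharper} holds with
  any $\gamma>0$ in place of $\delta$. Dividing it by $\E[\tilde r_n]$ gives
  $\limsup\E[\hat r_n]/\E[\tilde r_n]\le1+2\gamma$. Since $\gamma$ is arbitrary
  and the ratio is at least one, the ratio converges to one.

  Suppose that $\rho_n/\tilde r_n\toP0$. For $t,u>0$, Markov's inequality gives
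  \begin{equation*}
    \Prob(\varepsilon_n^2/\tilde r_n>t)
      \le\Prob(\varepsilon_n^2>u\rho_n)+\Prob(\rho_n/\tilde r_n>t/u)
      \le1/u+o(1).
  \end{equation*}
  Since $u$ is arbitrary, $\varepsilon_n^2/\tilde r_n\toP0$. On the event
  $\{\tilde r_n>0\}$, whose probability tends to one, Equation~\eqref{key} gives
  $1\le\hat r_n/\tilde r_n\le(1+2\varepsilon_n/\sqrt{\tilde r_n})^2$. Hence
  $\hat r_n/\tilde r_n\toP1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
  The derivation of Equation~\eqref{sharper} used only
  Proposition~\ref{prop:distance}. The last two paragraphs of the preceding proof
  then apply without change.
\end{proof}

The following extension is not needed for any of the results above.

\begin{remark}\label{rem:mean}
  Suppose that we observe $X_i+\mu$ with $\mu$ unknown, and run the procedure on
  the demeaned vectors $X_i-\bar X$. Conditional risks are still evaluated under
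  the law $P_0$ of the centered vector $X$. For this case,
  \citet[Supplement, Remark~1]{boileau2023} assert only the asymptotic results.
  Our proof never uses independence between the $\bA_k$ and the validation set,
  so it also gives a finite-sample bound. The only change is that $\bS$ becomes
  \begin{equation*}
    \bS'=\bS-UU^\top+WW^\top,
  \end{equation*}
  where $U$ is the validation mean of the $X_i$ and $W=U-\bar X$.

  Let $\kappa\coloneqq\E\lVert X\rVert_2^4\ge\theta_0$. For a fixed split, both
  $U$ and $W$ have the form $V=\sum_ia_iX_i$ with $\sum_ia_i^2\le1/(np_n)$. Expand
  $\fro{VV^\top}^2=(V^\top V)^2$ as a sum over four indices. A term has mean zero
  unless its indices agree in pairs, and there are three ways to pair them. By
  H\"older's inequality, $\E\fro{VV^\top}^2\le3\kappa(\sum_ia_i^2)^2$.
  Minkowski's inequality now gives
  \begin{equation*}
    \E\cv{\bS'-\bpsi_0}^2
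      \le\biggl(1+2\sqrt{\frac{3}{np_n}}\biggr)^{2}\frac{\kappa}{np_n}.
  \end{equation*}
  The squared factor is always less than $20$, and it is less than $8$ when
  $np_n\ge4$. Thus Corollary~\ref{cor} holds for demeaned data with $20\kappa$ in
  place of $\theta_0$ in its remainder and its asymptotic conditions. Under
  Assumption~\ref{ass1}, $\kappa\le M_1^2J^2$, so Equation~\eqref{constants} holds
  with $\kappa$ in place of $\theta_0$. Consequently, both asymptotic results of
  Theorem~\ref{thm} carry over, and Equation~\eqref{finite} holds with unchanged
  constants whenever $np_n\ge4$.
\end{remark}

\end{document}
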